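# Inertial hybrid projection algorithms with asymptotically optimal residual bounds for mixed split feasibility problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent mixed split feasibility problem in real Hilbert space, written in the form $Ax\in D$. We construct an inertial hybrid projection algorithm that uses no information on operator norms and converges strongly to the solution nearest to the starting point. Each iteration evaluates $A$, $A^*$ and the projection onto $D$ once. After $n\ge 300$ iterations the residual is at most $\|A\|R/(2n-70\log_2n-18)$, where $R$ is the initial distance to the solution set. In infinite dimensions, no deterministic method with $n$ evaluations of $A$ and $A^*$ can guarantee less than $\|A\|R/(2n+1)$. Deterministic methods that use only values and gradients of the usual proximity function lose at least a further asymptotic factor $\sqrt2$. Our algorithm also has residual $o(1/n)$ on each fixed problem, and norm error $O(1/n)$ if the nearest solution has a Lagrange multiplier. When $\|A\|$ is known, a simpler strongly convergent algorithm attains $\|A\|R/(2n+1)$ for every $n$.

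*MSC:* 47J25, 65K10, 90C25, 90C60

*Keywords:* Hilbert space; hybrid projection algorithm; inertial method; oracle complexity; split feasibility problem

## 1. Introduction

The *mixed split feasibility problem* (MSFP) of Reich et al. [1] has the following data, where $i=1,\dots,N$.

(A1) $C\subset\mathbb H$ and $Q_i\subset\mathbb H_i$ are nonempty closed convex sets in real Hilbert spaces, and $\mathcal H$ is a further real Hilbert space.

(A2) The maps $\mathcal P_i:\mathbb H\to\mathbb H_i$ and $\mathcal L_i:\mathbb H_i\to\mathcal H$ are linear and bounded.

(A3) A vector $y\in\mathcal H$ is prescribed.

(A4) The set $\Omega=\{x\in C:\mathcal P_ix\in Q_i\text{ for all }i,\ \sum_i\mathcal L_i\mathcal P_ix=y\}$ is nonempty.

The task is to compute a point of $\Omega$. Special cases include the split feasibility problem with multiple output sets [3] and the split equality problem [4].

**Remark 1.1.** Put
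$$Ax=\Big(x,\mathcal P_1x,\dots,\mathcal P_Nx,\sum_i\mathcal L_i\mathcal P_ix\Big),\qquad D=C\times Q_1\times\dots\times Q_N\times\{y\},$$
and omit any component whose constraint set is the whole space. Then $\Omega=A^{-1}(D)$. For a starting point $a_0$, write
$$r(x)=\operatorname{dist}(Ax,D),\qquad \Lambda=\|A\|,\qquad a_*=P_\Omega(a_0),\qquad R=\|a_*-a_0\|.$$
The proximity function used in [2] is $f=r^2/2$. One evaluation each of $A$, $P_D$ and $A^*$ costs as much as one evaluation of $\nabla f$.

Ha, Reich, Tuyen and Thu [2, Theorems 3.1 and 3.2] combined multistep inertia with Haugazeau's hybrid projection method [5] and with its shrinking variant. They proved strong convergence to $a_*$ for bounded inertial parameters, using step sizes that do not involve operator norms. Their theorems give no rate. Pang [7] gives examples in which Haugazeau's method is slow.

Rates can be obtained by applying accelerated gradient methods to $f$. Nesterov's method [8] gives $r\le2\Lambda R/(n+1)$ after $n$ steps. The optimized gradient method [9], which is exactly optimal for general smooth convex functions [10], gives $r\le\sqrt2\Lambda R/(n+1)$. Shehu [13] recently proved that a Tikhonov-regularized Nesterov iteration converges strongly to $a_*$ with $r=o(1/n)$. All three methods need a bound on $\Lambda$. Accelerated level methods [11, 12] do not, and [12, Theorem 2.1] gives $r\le2\Lambda R/n$.

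For linear equations, where $D$ is a point, the Chebyshev bound $\Lambda R/(2n+1)$ is classical [14, 15]. It is about four times smaller than the last bound. This suggests two questions.

**Question 1.** Can a strongly convergent hybrid projection algorithm attain the Chebyshev bound for arbitrary closed convex sets?

**Question 2.** Can it do so, at least asymptotically, with no knowledge of $\Lambda$?

We answer both positively. Our main result, Theorem 3.2, assumes only (A1)–(A4). It keeps the strong convergence to $a_*$ and the independence of operator norms established in [2], with the same number of evaluations per iteration. It adds the residual bound $\Lambda R/(2n-O(\log n))$, with an absolute constant in the $O$-term. The same algorithm has residual $o(1/n)$ on every fixed problem, and explicit norm rates under a multiplier or error bound condition.

Several ingredients are borrowed. The outer approximation is Haugazeau's, and [11] combines projections of a fixed center with acceleration. Our inertial recursion is modeled on Brakhage's $\nu$-method with $\nu=1/2$ [15] and on the low-friction dynamics of [16]. Projecting a shifted point is familiar from primal–dual methods [17] and from impact schemes [18]. Restarting under error bounds is standard [19], and the accounting for our step-size search resembles regret analysis for posted prices [20]. Our contribution is a hybrid step that retains the Chebyshev constant while staying in the ball of radius $R$ about $a_0$, together with rules for its step size and restart weight that cost only $O(\log n)$ iterations.

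Section 2 collects two lemmas. Section 3 contains the algorithms and their analysis, and Section 4 treats two special cases. Section 5 gives the lower bounds. One of them applies to every deterministic method based only on $f$ and $\nabla f$, including those of [2].

## 2. Preliminaries

From now on, $A:\mathbb H\to\mathbb K$ is any bounded linear operator between real Hilbert spaces, $D\subset\mathbb K$ is closed and convex, and $\Omega=A^{-1}(D)\neq\emptyset$. By Remark 1.1 this covers (A1)–(A4). We exclude the trivial case $a_0\in\Omega$, so that $R>0$ and $\Lambda>0$. For $a\in\mathbb H$, put
$$V(a)=\{z\in\mathbb H:\langle z-a,a_0-a\rangle\le0\}.$$
Expanding the square shows that
$$\|z-a\|^2+\|a-a_0\|^2\le\|z-a_0\|^2\qquad\forall z\in V(a).\tag{2.1}$$

**Lemma 2.1** (see [6, Chapter 3])**.** *Let $K$ be a nonempty closed convex set in a Hilbert space. Then $q=P_K(x)$ if and only if $q\in K$ and $\langle x-q,z-q\rangle\le0$ for all $z\in K$. In particular, $K\subset V(P_K(a_0))$ when $K\subset\mathbb H$.*

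**Lemma 2.2.** *Suppose that $\Omega\subset V(a_n)$ and $\|b_n-a_0\|\le\rho_n:=\|a_n-a_0\|$ for all $n$. Then*
$$\|a_n-a_*\|^2\le R^2-\rho_n^2,\qquad R^2-\rho_n^2+\|b_n-a_*\|^2\le2\langle a_0-a_*,b_n-a_*\rangle.\tag{2.2}$$
*If also $r(b_n)\to0$, then $a_n\to a_*$ and $b_n\to a_*$ strongly.*

*Proof.* The first inequality is (2.1) with $z=a_*$. The second follows by expanding $\|(b_n-a_*)-(a_0-a_*)\|^2\le\rho_n^2$.

The sequence $\{b_n\}$ is bounded. The function $r$ is convex and continuous, hence weakly lower semicontinuous. So if $r(b_n)\to0$, every weak cluster point of $\{b_n\}$ lies in $\Omega$. Lemma 2.1 then gives $\limsup_n\langle a_0-a_*,b_n-a_*\rangle\le0$, and (2.2) completes the proof. □

## 3. Main results

We call $(a,b,d,\tau)\in\mathbb H\times\mathbb H\times D\times[0,\infty)$ *admissible* if
$$\Omega\subset V(a),\qquad\|b-a_0\|\le\|a-a_0\|,\qquad\tau\|Ab-d\|\le\|a-a_0\|.$$
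In that case $\tau\, r(b)\le R$. Both algorithms are built from the following procedure, whose purpose is to increase the weight $\tau$. We call one execution of it a *run*.

---

**Procedure** (input $(a,b,d,\tau)$, step size $h>0$)

Put $t_j=\tau/2+jh$, $x_0=b$, $q_0=d$, $p_0=a$, $u_0=t_0(Ab-d)$ and $\delta_0=2h\|A^*u_0\|$. Step $j=0,1,\dots$ has four parts.

**(a)** Put $\pi_j=\|p_j-a_0\|$ and $w_j=p_j+(\delta_j/\pi_j)(a_0-p_j)$, with $w_j=a_0$ if $\pi_j=0$. Compute
$$x_{j+1}=\frac{t_jx_j+hw_j-2h^2A^*u_j}{t_{j+1}}.\tag{3.1}$$

**(b)** Compute
$$q_{j+1}=P_D\Big(Ax_{j+1}+\frac{u_j}{t_{j+1}}\Big),\qquad u_{j+1}=t_{j+1}(Ax_{j+1}-q_{j+1}),\qquad v_j=u_j+u_{j+1}.$$

**(c)** With $U_j=\{z:\langle A^*v_j,z\rangle\le\langle v_j,q_{j+1}\rangle\}$, compute
$$p_{j+1}=P_{U_j\cap V(p_j)}(a_0),\qquad c_j=w_j-2hA^*v_j,\qquad\delta_{j+1}=\|c_j-p_{j+1}\|.$$

**(d)** Form the candidate
$$\hat\tau_j=t_j+t_{j+1}=\tau+(2j+1)h,\qquad\hat b_j=\frac{t_jx_j+t_{j+1}x_{j+1}}{\hat\tau_j},\qquad\hat d_j=\frac{t_jq_j+t_{j+1}q_{j+1}}{\hat\tau_j}\in D.$$

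---

**Remark 3.1.** Each step evaluates $A$ at $x_{j+1}$, $P_D$ at one point, and $A^*$ at $u_{j+1}$. It also makes one projection onto an intersection of two half-spaces, which has a closed form [6]. Since
$$A\hat b_j-\hat d_j=v_j/\hat\tau_j,\tag{3.2}$$
opening a new run from a stored candidate needs no further evaluations. For $j\ge1$, (3.1) has the inertial form
$$x_{j+1}=x_j+\frac{t_{j-1}}{t_{j+1}}(x_j-x_{j-1})+\frac{h(w_j-c_{j-1})-4h^2A^*u_j}{t_{j+1}}.$$

**Lemma 3.1.**

(i) *If $\Omega\subset V(a)$, then for every $h>0$ the run is well defined, $\Omega\subset V(p_j)$, and $\pi_j\le\pi_{j+1}\le R$ for all $j$.*

(ii) *If the input is admissible and $h\Lambda\le1$, then for all $j\ge0$,*
$$\|\hat b_j-a_0\|\le\pi_j,\tag{3.3}$$
$$\hat\tau_j^2\|A\hat b_j-\hat d_j\|^2\le\tau^2\|Ab-d\|^2+\pi_{j+1}^2-\pi_0^2.\tag{3.4}$$

*Proof.* We establish four claims.

**Claim 1.** Statement (i) holds.

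We have $v_j=t_{j+1}(Ax_{j+1}+u_j/t_{j+1}-q_{j+1})$. Lemma 2.1 therefore gives
$$\langle v_j,q-q_{j+1}\rangle\le0\qquad\forall q\in D,\tag{3.5}$$
and so $\Omega\subset U_j$. If $\Omega\subset V(p_j)$, then $p_{j+1}$ exists and $\Omega\subset U_j\cap V(p_j)\subset V(p_{j+1})$. The inequalities for $\pi_j$ follow from (2.1).

Now assume the hypotheses of (ii). The bilinear form
$$[u,u']=\langle u,u'\rangle-h^2\langle A^*u,A^*u'\rangle$$
is positive semidefinite on $\mathbb K$. Define
$$E_j=4[u_j,u_j]+\delta_j^2,\qquad Z_j=4[u_j,u_j]+\|w_j-p_{j+1}\|^2.$$

**Claim 2.** We have $\|v_j\|^2\le Z_j$ and $E_{j+1}\le Z_j$.

By (3.1),
$$v_j-2u_j=u_{j+1}-u_j=h(Aw_j-q_{j+1})-2h^2AA^*u_j+t_j(q_j-q_{j+1}).$$
Take the inner product with $v_j$. The last term contributes a nonpositive amount by (3.5). Since $p_{j+1}\in U_j$, we also have $\langle v_j,Aw_j-q_{j+1}\rangle\le\langle A^*v_j,w_j-p_{j+1}\rangle$. Hence
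$$\|v_j\|^2\le[v_j,2u_j]+\langle hA^*v_j,w_j-p_{j+1}\rangle.\tag{3.6}$$

Equip $\mathbb K\times\mathbb H$ with the semi-inner product $\langle\!\langle(u,x),(u',x')\rangle\!\rangle=[u,u']+\langle x,x'\rangle$ and its seminorm $|\cdot|$. Put $\mathbf v=(v_j,hA^*v_j)$ and $\mathbf z=(2u_j,w_j-p_{j+1})$. Then $|\mathbf v|=\|v_j\|$ and $|\mathbf z|^2=Z_j$. Inequality (3.6) says that $|\mathbf v|^2\le\langle\!\langle\mathbf v,\mathbf z\rangle\!\rangle$, which implies both $|\mathbf v|\le|\mathbf z|$ and $|\mathbf z-2\mathbf v|\le|\mathbf z|$. Finally, $\mathbf z-2\mathbf v=(-2u_{j+1},c_j-p_{j+1})$, so $|\mathbf z-2\mathbf v|^2=E_{j+1}$.

**Claim 3.** For all $j$, we have $\delta_j\le\pi_j$ and (3.4) holds.

Note that $E_0=4\|u_0\|^2=\tau^2\|Ab-d\|^2\le\pi_0^2$. Suppose that $E_j\le E_0+\pi_j^2-\pi_0^2$, as is true for $j=0$. Then $\delta_j^2\le E_j\le\pi_j^2$. Thus $w_j=p_j+\kappa(a_0-p_j)$ with $\kappa\in[0,1]$, and $\|w_j-p_j\|=\delta_j$. Since $p_{j+1}\in V(p_j)$,
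$$\|w_j-p_{j+1}\|^2-\delta_j^2=\|p_j-p_{j+1}\|^2+2\kappa\langle a_0-p_j,p_j-p_{j+1}\rangle\le\pi_{j+1}^2-\pi_j^2.$$
Therefore $Z_j\le E_0+\pi_{j+1}^2-\pi_0^2$. Claim 2 and (3.2) now give (3.4), as well as the induction hypothesis for $j+1$.

**Claim 4.** Inequality (3.3) holds.

From (3.1),
$$\hat\tau_0\hat b_0=\tau b+h(w_0-2hA^*u_0),\qquad\hat\tau_{j+1}\hat b_{j+1}=\hat\tau_j\hat b_j+2h\,\frac{c_j+w_{j+1}}2.$$
Claim 3 gives $\|w_j-a_0\|=\pi_j-\delta_j$. Hence $w_0-2hA^*u_0$ lies within distance $\pi_0$ of $a_0$, as does $b$. Moreover, $\|c_j-a_0\|\le\pi_{j+1}+\delta_{j+1}$, so $(c_j+w_{j+1})/2$ lies within distance $\pi_{j+1}$ of $a_0$. Induction and the convexity of balls give (3.3). □

When a bound on $\Lambda$ is available, one run is enough.

---

**Algorithm 1**

**Step 1.** Choose $h\in(0,1/\Lambda]$ and start the Procedure with input $(a_0,a_0,d,0)$. The point $d\in D$ is immaterial, because $t_0=0$.

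**Step 2.** For $n\ge0$, put $a_n=p_n$ and $b_n=\hat b_n$.

---

**Theorem 3.1.** *Assume (A1)–(A4). The sequences $\{a_n\}$ and $\{b_n\}$ of Algorithm 1 converge strongly to $a_*$. The point $b_n$ requires $n$ evaluations of each of $A$, $P_D$ and $A^*$, and*
$$\|b_n-a_0\|\le R,\qquad r(b_n)\le\frac{R}{(2n+1)h}\qquad\forall n\ge0.$$
*In particular, $r(b_n)\le\Lambda R/(2n+1)$ when $h=1/\Lambda$.*

*Proof.* The input is admissible, so Lemma 3.1 gives the estimates and Lemma 2.2 gives the convergence. The point $\hat b_n$ depends only on $x_n$ and $x_{n+1}$, which are available after the evaluations in steps $0,\dots,n-1$. □

We now remove the dependence on $\Lambda$. Inequalities (3.3) and (3.4) can be checked from computed quantities, and their failure proves that $h>1/\Lambda$. In the next algorithm, $\lambda$ is a lower estimate of $\Lambda$ and $2^{-\ell}$ is a relative safety margin. The variable $T$ accumulates the weight gained so far.

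---

**Algorithm 2**

**Step 1.** Compute $d_1=P_D(Aa_0)$, $e=Aa_0-d_1$ and $\sigma=\|e\|/\|A^*e\|$. Put
$$a_1=a_0-\sigma^2A^*e,\quad b_1=a_0,\quad T=\tau=\sigma/2,\quad\overline T=4\sigma,\quad\lambda=1/\sigma,\quad\ell=i=0,\quad n=1.$$

**Step 2.** If no run is open, open one with input $(a_n,b_n,d_n,\tau)$ and step size $h=1/\big((1+2^{-\ell})\lambda\big)$. Execute the next step of the open run, say step $j$, and put $a_{n+1}=p_{j+1}$. The step is *accepted* if (3.3) and (3.4) hold for this run, and *rejected* otherwise.

**Step 3.** If the step is rejected, put $(b_{n+1},d_{n+1})=(b_n,d_n)$. Set $\lambda\leftarrow1/h$, $\ell\leftarrow\max\{\ell-1,0\}$ and $i\leftarrow0$, and close the run.

**Step 4.** If the step is accepted, let $(b_{n+1},d_{n+1})$ be whichever of $(b_n,d_n)$ and $(\hat b_j,\hat d_j)$ has the smaller value of $\|Ab-d\|$. Increase both $T$ and $\tau$ by $h$ if $j=0$, and by $2h$ if $j\ge1$. Set $i\leftarrow i+1$. If now $i=2^\ell$, set $\ell\leftarrow\ell+1$ and $i\leftarrow0$, and close the run.

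**Step 5.** If $T\ge\overline T$, close the run and reset
$$\tau\leftarrow T^2\,\frac{\|Ab_{n+1}-d_{n+1}\|}{\|a_{n+1}-a_0\|},\qquad\overline T\leftarrow\frac32T.$$

**Step 6.** Increase $n$ by one and return to Step 2.

---

The points $a_n$ and $b_n$ require $n$ evaluations of each of $A$, $P_D$ and $A^*$, rejected steps included. Put
$$\omega_n=\max\{n/4,\ 2n-70\log_2n-18\}.$$
The second entry is positive for $n\ge300$, and $\omega_n/(2n+1)\to1$.

**Theorem 3.2.** *Assume (A1)–(A4), and let $\{a_n\}$ and $\{b_n\}$ be generated by Algorithm 2.*

(i) *Both sequences converge strongly to $a_*=P_\Omega(a_0)$.*

(ii) *For every $n\ge1$, we have $\|b_n-a_0\|\le\|a_n-a_0\|\le R$ and $r(b_n)\le\Lambda R/\omega_n$.*

(iii) *We have $n\,r(b_n)\to0$.*

(iv) *Suppose in addition that, for some $K>0$ and $\gamma\in(0,1]$,*
$$\langle a_0-a_*,x-a_*\rangle\le K\,r(x)^\gamma\qquad\text{whenever }\|x-a_0\|\le R.\tag{3.7}$$
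*Then, with constants that depend on the problem,*
$$r(b_n)=O\big(n^{-2/(2-\gamma)}\big),\qquad\|a_n-a_*\|+\|b_n-a_*\|=O\big(n^{-\gamma/(2-\gamma)}\big).$$

*Proof.* Write $\rho_n=\|a_n-a_0\|$ and $\varepsilon_n=\|Ab_n-d_n\|\ge r(b_n)$, and let $T_n$ be the value of $T$ once $b_n$ has been computed. Put $m_0=1$, and let $m_1<m_2<\cdots$ be the indices $n+1$ at which Step 5 makes a reset. If the $k$th reset never occurs, read $m_k=\infty$. Let $\tau^{(k)}$ be the weight assigned at index $m_k$, so that $\tau^{(0)}=\sigma/2$.

**Claim 1.** Every run has an admissible input, and $T_n\varepsilon_n<\rho_n$ for all $n$.

For $z\in\Omega$, Lemma 2.1 gives $\langle A^*e,a_0-z\rangle\ge\|e\|^2>0$. Hence $A^*e\ne0$ and $\Omega\subset V(a_1)$. Also $\sigma\ge1/\Lambda$ and $\rho_1=\sigma\varepsilon_1>0$. By Lemma 3.1(i), $\Omega\subset V(a_n)$ for all $n$, and $\{\rho_n\}$ is nondecreasing and bounded by $R$. By Steps 2–4, $\{\varepsilon_n\}$ is nonincreasing and $\|b_n-a_0\|\le\rho_n$.

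Consider the quantity $\rho_n^2-\tau^2\varepsilon_n^2$, with $\tau$ the current weight. After an accepted step it is at least its value at the opening of the run, by (3.4). A rejected step does not decrease it. Chaining the runs between two resets, we get, for $m=m_k\le n\le m_{k+1}$,
$$\big(\tau^{(k)}+T_n-T_m\big)^2\varepsilon_n^2\le\big(\tau^{(k)}\big)^2\varepsilon_m^2+\rho_n^2-\rho_m^2.\tag{3.8}$$
For $k=0$ this reads $T_n^2\varepsilon_n^2\le\rho_n^2-\frac34\rho_1^2$, which proves the claim up to the first reset.

Let $k\ge1$, and suppose inductively that $\chi=\chi_k:=T_m\varepsilon_m/\rho_m<1$. Then $\tau^{(k)}=\chi T_m$ and $\tau^{(k)}\varepsilon_m=\chi^2\rho_m\le\rho_m$. By (3.8), all inputs before the next reset are admissible.

The estimate $\lambda$ never decreases, so $h\le\sigma$. One step therefore adds at most $2\sigma\le T_m/2$ to $T$. Consequently,
$$T_n=(1+\vartheta)T_m\quad\text{with }0\le\vartheta\le1,\qquad\text{and }\vartheta\ge\tfrac12\text{ if }n=m_{k+1}.\tag{3.9}$$
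Using (3.8) and $\varepsilon_n\le\varepsilon_m$, we obtain
$$\begin{aligned}T_n^2\varepsilon_n^2&\le\rho_n^2-\rho_m^2+T_m^2\varepsilon_m^2\big(\chi^2+(1+\vartheta)^2-(\chi+\vartheta)^2\big)\\&\le\rho_n^2-\rho_m^2+\rho_m^2\,\chi^2(3-2\chi)<\rho_n^2.\end{aligned}$$
This completes the induction.

**Claim 2.** We have $\Lambda T_n\ge\omega_n$ for all $n\ge1$.

By Claim 1 and Lemma 3.1(ii), a rejection occurs only if $1/h<\Lambda$. Hence $\lambda\le\Lambda$ throughout. Put $X=\Lambda\sigma\ge1$.

Divide the first $n-1$ steps into *stages*, beginning a new stage whenever $i$ is set to zero. Within a stage, $\lambda$, $h$ and the *level* $\ell$ are constant. A stage is *complete* if it contains $2^\ell$ accepted steps, and *failed* if it ends with a rejection. At most one stage, the last, is neither.

A failure at level $0$ doubles $\lambda$, so there are at most $\log_2X$ such failures. A failure at a positive level lowers $\ell$, so these failures are no more numerous than the complete stages. It follows that at least $(n-1-\log_2X)/2$ steps are accepted. Each adds at least $h\ge1/(2\Lambda)$ to $T$, and therefore
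$$\Lambda T_n\ge\frac X2+\frac{n-1-\log_2X}4\ge\frac n4.$$

For the second bound, define the *deficit* of a stage as twice its number of steps minus $\Lambda$ times the amount it adds to $T$. Consider a stage at level $\ell$, and put $J=2^\ell$. Suppose that it has $j\ge1$ accepted steps, which resets split into $\nu+1$ runs. Then $\nu\le j-1$, and the stage adds $(2j-1-\nu)h$ to $T$. Since $\Lambda h\ge J/(J+1)$ and $j\le J$,
$$2j-(2j-1-\nu)\Lambda h\le1+\nu+\frac{2j-1}{J+1}<3+\nu.$$
A failed stage thus has deficit less than $5+\nu$, and any other stage has deficit less than $3+\nu$. This remains true for $j=0$, with $\nu=0$.

Transfer five units of deficit from each failure at a positive level to a distinct complete stage. A complete stage then carries less than $8+\nu$. Call it *good* if
$$\Lambda h\ge\zeta:=1+\frac6{2J-1},$$
and *bad* otherwise. A good stage carries at most
$$2J+5-(2J-1-\nu)\zeta=\nu\zeta\le3\nu,$$
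because $\nu=0$ when $J=1$, and $\zeta\le3$ when $J\ge2$.

Each level has at most eight bad stages. To see this, put $s=1/(2J)\le1/2$. Then $\zeta\le1+6s+12s^2\le(1+s)^6$, so in a bad stage
$$\Lambda/\lambda=(1+2s)\Lambda h<(1+s)^8.$$
Between two complete stages at level $\ell$ there is a failure at level $\ell+1$, which multiplies $\lambda$ by $1+s$. A ninth bad stage would therefore have $\lambda>\Lambda$, which is impossible.

If $L$ levels contain a complete stage, then $1+2+\dots+2^{L-1}\le n-1$, so $L\le\log_2n$. If $M\ge1$ resets have occurred, then $4\sigma(3/2)^{M-1}\le T_n\le2\sigma n$, so $M\le2\log_2n$. The numbers $\nu$ sum to at most $M$. Hence the total deficit is at most
$$64L+3M+5\log_2X+3\le70\log_2n+5\log_2X+3.$$
The tangent to $\log_2$ at $16$ shows that $5\log_2X\le X/2+13$. Since $\Lambda T_1=X/2$, we conclude that
$$\Lambda T_n\ge\frac X2+2(n-1)-70\log_2n-5\log_2X-3\ge2n-70\log_2n-18.$$

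**Claim 3.** Statements (i) and (ii) hold.

Claims 1 and 2 give $r(b_n)\le\varepsilon_n\le\rho_n/T_n\le\Lambda R/\omega_n$. Lemma 2.2 then gives the strong convergence.

**Claim 4.** We have $\chi_k\to0$, and (iii) holds.

Since $T_n\to\infty$, there are infinitely many resets. Put $\eta_k=1-\rho_{m_k}^2/\rho_{m_{k+1}}^2\ge0$, and note that $\sum_k\eta_k\le R^2/\rho_1^2$. For $k\ge1$, apply (3.8) and (3.9) at $n=m_{k+1}$. As $\chi_k<1$ and $\vartheta\ge1/2$,
$$\chi_{k+1}^2\le\Big(\frac{1+\vartheta}{\chi_k+\vartheta}\Big)^2\big(\chi_k^4+\eta_k(1-\chi_k^4)\big)\le\frac{9\big(\chi_k^4+\eta_k(1-\chi_k^4)\big)}{(2\chi_k+1)^2}.$$
For $\chi\in[0,1]$ we have $1-\chi^4\le4(1-\chi)$ and
$$\Big(\frac{3\chi}{2\chi+1}\Big)^2\le\frac{3\chi}{2\chi+1}\le1-\frac{1-\chi}3.$$
Therefore
$$\chi_{k+1}^2\le\chi_k^2-(1-\chi_k)\Big(\frac{\chi_k^2}3-36\eta_k\Big).\tag{3.10}$$
Because $\{\eta_k\}$ is summable, $\{\chi_k\}$ converges and $\sum_k(1-\chi_k)\chi_k^2<\infty$. The limit is thus $0$ or $1$. If it were $1$, then (3.10) would make $\{\chi_k\}$ eventually nonincreasing, which contradicts $\chi_k<1$. Hence $\chi_k\to0$.

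For $m_k\le n\le m_{k+1}$, Claim 2 and (3.9) give
$$n\varepsilon_n\le4\Lambda T_n\varepsilon_n\le8\Lambda T_{m_k}\varepsilon_{m_k}\le8\Lambda R\chi_k.$$
This proves (iii).

**Claim 5.** Statement (iv) holds.

By (2.2) and (3.7),
$$R^2-\rho_n^2+\|b_n-a_*\|^2\le2K\varepsilon_n^\gamma.\tag{3.11}$$
Together with (3.8) and (3.9), this gives, for $k\ge1$,
$$\varepsilon_{m_{k+1}}^2\le4\chi_k^2\varepsilon_{m_k}^2+8K\,\varepsilon_{m_k}^\gamma/T_{m_k}^2.$$
Put $\alpha=2/(2-\gamma)\le2$ and $z_k=T_{m_k}^\alpha\varepsilon_{m_k}$. Since $2\alpha-2=\alpha\gamma$ and $T_{m_{k+1}}\le2T_{m_k}$,
$$z_{k+1}^2\le64\chi_k^2z_k^2+128Kz_k^\gamma.$$
For large $k$ we have $64\chi_k^2\le1/2$. Then $z_{k+1}\le z_k$ whenever $z_k^{2-\gamma}\ge256K$, and otherwise $z_{k+1}$ is at most a constant. Hence $\{z_k\}$ is bounded.

The monotonicity of $\{\varepsilon_n\}$, (3.9) and Claim 2 now give $\varepsilon_n=O(n^{-\alpha})$. The norm estimates follow from (3.11) and (2.2). □

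**Remark 3.2.** Condition (3.7) follows from an error bound $\operatorname{dist}(x,\Omega)\le K'r(x)^\gamma$ on the same ball, with $K=RK'$. It also holds with $\gamma=1$ if $a_*$ has a Lagrange multiplier, that is, if $a_0-a_*=A^*\mu$ for some $\mu$ normal to $D$ at $Aa_*$. Indeed, in that case
$$\langle a_0-a_*,x-a_*\rangle\le\langle\mu,Ax-P_D(Ax)\rangle\le\|\mu\|\,r(x).$$
The residual is then $O(n^{-2})$ and the norm error is $O(n^{-1})$. The algorithm uses neither $K$ nor $\gamma$.

**Remark 3.3.** The proofs use only that $p_{j+1}$ is the projection of $a_0$ onto a closed convex set lying between $\Omega$ and $U_j\cap V(p_j)$. Both theorems therefore hold for the shrinking variants, which retain all earlier half-spaces. At the cost of extra evaluations, one may also add the half-space of [2] at a multistep inertial point, with arbitrary real inertial parameters.

## 4. Corollaries

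The following statements are Theorem 3.2 for two particular pairs $(A,D)$. In both, the sets are nonempty, closed and convex, and the operators are linear and bounded.

**Corollary 4.1** (multiple output sets)**.** *Suppose that $\widehat\Omega=\{x\in C:\mathcal P_ix\in Q_i\text{ for all }i\}$ is nonempty. Apply Algorithm 2 with $Ax=(x,\mathcal P_1x,\dots,\mathcal P_Nx)$ and $D=C\times\prod_iQ_i$. Then $\{a_n\}$ and $\{b_n\}$ converge strongly to $P_{\widehat\Omega}(a_0)$, and*
$$\operatorname{dist}^2(b_n,C)+\sum_i\operatorname{dist}^2(\mathcal P_ib_n,Q_i)\le\frac{1+\|\sum_i\mathcal P_i^*\mathcal P_i\|}{\omega_n^2}\operatorname{dist}^2(a_0,\widehat\Omega).$$

**Corollary 4.2** (split equality)**.** *Suppose that $\widetilde\Omega=\{x\in\prod_iQ_i:\sum_i\mathcal L_ix^{(i)}=y\}$ is nonempty. Apply Algorithm 2 with $Ax=(x,\sum_i\mathcal L_ix^{(i)})$ and $D=\prod_iQ_i\times\{y\}$. Then $\{a_n\}$ and $\{b_n\}$ converge strongly to $P_{\widetilde\Omega}(a_0)$, and*
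$$\sum_i\operatorname{dist}^2(b_n^{(i)},Q_i)+\Big\|\sum_i\mathcal L_ib_n^{(i)}-y\Big\|^2\le\frac{1+\|\sum_i\mathcal L_i\mathcal L_i^*\|}{\omega_n^2}\operatorname{dist}^2(a_0,\widetilde\Omega).$$

Statements (iii) and (iv) of Theorem 3.2 carry over to both cases.

## 5. Worst-case examples

In this section $\mathbb H=\ell^2$, $a_0=0$ and $n\ge1$. The numbers $\Lambda,R>0$ are prescribed and may be known to the method. By rescaling, it suffices to treat one pair of values in each example.

The first bound is classical for linear equations (see [14]). We include a proof for our model of computation.

**Proposition 5.1.** *Consider a deterministic method that knows $D$ and has access to $A$ through at most $n$ evaluations of $A^*$ and a prescribed finite number of evaluations of $A$. There is an MSFP with $\|A\|\le\Lambda$ and $\operatorname{dist}(a_0,\Omega)=R$ on which its output $b$ satisfies $r(b)\ge\Lambda R/(2n+1)$.*

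*Proof.* Take $\Lambda=2$ and $R^2=n+\frac12$. For orthonormal systems $e_0,\dots,e_n$ and $\phi_0,\dots,\phi_n$ in $\ell^2$, write $\xi_j=\langle x,e_j\rangle$ and define
$$Ax=\sqrt2\,\xi_0\phi_0+\sum_{j=1}^{n-1}(\xi_j-\xi_{j-1})\phi_j+(\sqrt2\,\xi_n-\xi_{n-1})\phi_n,\qquad D=\{\sqrt2\,\phi_0\}.$$
This is an MSFP with $N=1$, $C=Q_1=\ell^2$, $\mathcal P_1=I$ and $\mathcal L_1=A$. The inequality $(s-t)^2\le2s^2+2t^2$ gives $\|A\|\le2$. The nearest solution has coordinates $(1,\dots,1,1/\sqrt2)$, and so has norm $R$.

We may assume that $A^*$ is evaluated exactly $n$ times. Fix $\phi_0$, and extend the two systems as the method proceeds. At the $k$th evaluation of $A^*$, choose $e_{k-1}$ orthogonal to all earlier arguments of $A$, and choose $\phi_k$ orthogonal to the first $k$ arguments of $A^*$. At the end, choose $e_n$ orthogonal to $b$ and to all arguments of $A$. Since $A$ is bidiagonal, each answer depends only on vectors already chosen and agrees with the final operator.

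Let $g=\phi_0/\sqrt2+\phi_1+\dots+\phi_n$. Then $\langle g,Ab\rangle=\sqrt2\langle b,e_n\rangle=0$, whereas $\langle g,\sqrt2\,\phi_0\rangle=1$. Hence
$$r(b)\ge\frac1{\|g\|}=\Big(n+\frac12\Big)^{-1/2}=\frac{2R}{2n+1}.\qquad\square$$

Thus Algorithm 1 with $h=1/\Lambda$ is exactly optimal in the worst case, and Algorithm 2 is optimal up to $O(\log n)$ additional iterations.

The next example, in the spirit of [10], shows that this performance is out of reach for methods that see only $f$ and $\nabla f$. The algorithms of [2] belong to this class for any prescribed inertial parameters, as do the methods of [8, 9, 11, 12, 13] applied to $f$.

**Proposition 5.2.** *Consider a deterministic method whose only access to the problem is through the values of $f$ and $\nabla f$ at $n$ points. There is an MSFP with $\|A\|=\Lambda$ and $\operatorname{dist}(a_0,\Omega)=R$ on which its output $b$ satisfies*
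$$r(b)\ge\frac{\Lambda R}{\sqrt2\,(n+2+\ln n)}.$$

*Proof.* Put $\beta_j=(2j+1)^{-1/2}$, $\theta_0=1$ and $\theta_{j+1}=\theta_j/(1+\beta_j^2)$. For an orthonormal system $e_0,\dots,e_n$, let
$$Q^j=\{(x,s)\in\ell^2\times\mathbb R:s+\beta_k\langle x,e_k\rangle\ge\theta_k,\ 0\le k\le j\}.$$
Take $N=1$, $C=\ell^2$, $\mathcal P_1x=(x,0)$, $Q_1=Q^n$, $\mathcal L_1=0$ and $y=0$. Then $\Lambda=1$ and $R^2=\sum_{j=0}^n(2j+1)\theta_j^2$.

Suppose that $x$ is orthogonal to $e_j,\dots,e_n$. The projection of $(x,0)$ onto the polyhedron $Q^j$ has the form
$$(p,s)=\Big(x+\sum_{k\le j}\mu_k\beta_ke_k,\ \sum_{k\le j}\mu_k\Big),\qquad\mu_k\ge0.$$
The $j$th constraint gives $\theta_j\le s+\beta_j^2\mu_j\le(1+\beta_j^2)s$. Hence $s\ge\theta_{j+1}\ge\theta_k$ for all $k>j$. Since $p\perp e_k$ for these $k$, we have $(p,s)\in Q^n$. Thus $f(x)$ and $\nabla f(x)$ depend only on $x$ and $e_0,\dots,e_j$.

Number the queries $0,\dots,n-1$. Choose $e_j$ after query $j$, orthogonal to all queries made so far, and choose $e_n$ orthogonal to all queries and to $b$. The answers then agree with the final problem, and the last constraint gives
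$$r(b)^2\ge\frac{\theta_n^2}{1+\beta_n^2}=\frac{2n+1}{2n+2}\,\theta_n^2.$$

The sequence $(4j+1)\theta_j^2$ is increasing, because $(2j+1)^2(4j+5)-(2j+2)^2(4j+1)=1$. With $S=\sum_{j=0}^n(4j+1)^{-1}$, it follows that
$$R^2\le(4n+1)\theta_n^2\sum_{j=0}^n\frac{2j+1}{4j+1}=\frac{4n+1}2\,\theta_n^2\,(n+1+S).$$
Therefore
$$\frac{R^2}{r(b)^2}\le2(n+1)(n+1+S)\le2\Big(n+1+\frac S2\Big)^2.$$
Since $S/2\le1+\ln n$, the proof is complete. □

Our algorithms escape this bound because part (b) of the Procedure projects a point that need not lie in the range of $A$.

## 6. Conclusions

For a consistent MSFP, strong convergence to the nearest solution and independence of operator norms are compatible with an asymptotically optimal worst-case residual bound. Algorithm 2 has all three properties, and it also speeds up automatically under a multiplier or error bound condition. In the worst case and for large $n$, its value of $f$ is smaller by a factor of at least $2-o(1)$ than that of any deterministic method using only $f$ and $\nabla f$.

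These are theoretical guarantees in exact arithmetic. The residual bounds concern the points $b_n$, and we do not claim an advantage on every individual problem. The constant $70$ has not been optimized, and we do not know whether the logarithmic term in $\omega_n$ is necessary when $\|A\|$ is unknown.

## References

[1] S. Reich, T.M. Tuyen, N.S. Ha, N.V. Ninh, A new mixed split feasibility problem model in Hilbert spaces, Optimization 75 (2026) 487–513.

[2] N.S. Ha, S. Reich, T.M. Tuyen, P.T. Thu, Two inertial multistep projection-type algorithms for solving mixed split feasibility problems in Hilbert space, J. Comput. Appl. Math. 484 (2026) 117507.

[3] S. Reich, T.M. Tuyen, M.T.N. Ha, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020) 2335–2353.

[4] A. Moudafi, Alternating CQ-algorithms for convex feasibility and split fixed point problems, J. Nonlinear Convex Anal. 15 (2014) 809–818.

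[5] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[6] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[7] C.H.J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247.

[8] Y. Nesterov, A method for solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372–376.

[9] D. Kim, J.A. Fessler, Optimized first-order methods for smooth convex minimization, Math. Program. 159 (2016) 81–107.

[10] Y. Drori, The exact information-based complexity of smooth convex minimization, J. Complexity 39 (2017) 1–16.

[11] Y. Chen, G. Lan, Y. Ouyang, W. Zhang, Fast bundle-level methods for unconstrained and ball-constrained convex optimization, Comput. Optim. Appl. 73 (2019) 159–199.

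[12] Q. Deng, G. Lan, Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.

[13] Y. Shehu, Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent, arXiv:2611.40145.

[14] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[15] H. Brakhage, On ill-posed problems and the method of conjugate gradients, in: Inverse and Ill-Posed Problems, Academic Press, 1987, pp. 165–175.

[16] W. Su, S. Boyd, E.J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (153) (2016) 1–43.

[17] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[18] L. Paoli, M. Schatzman, A numerical scheme for impact problems I: the one-dimensional case, SIAM J. Numer. Anal. 40 (2002) 702–733.

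[19] V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, SIAM J. Optim. 30 (2020) 262–289.

[20] R. Kleinberg, T. Leighton, The value of knowing a demand curve: bounds on regret for online posted-price auctions, in: Proc. 44th IEEE Symposium on Foundations of Computer Science, 2003, pp. 594–605.
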